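# Exact uniform rates for robust kernel smoothers with Brownian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators in semi-functional partial linear models rely on uniform bounds for local M-smoothers, which involve the entropy of the covariate set at the scale $\ln(n)/n$. We study how far these bounds can be improved, for symmetric errors and a smooth, bounded, increasing score. For kernels vanishing linearly at the edge of their support, and under regularity conditions on small balls and entropy, the entropy is needed only at the width of the shell that carries the mass of a small ball.

For a Brownian covariate with the supremum distance, we find the exact order of the stochastic error over the 1-Lipschitz curves starting at zero. Let $\phi(h)$ be the small ball function and $\lambda=nh^3\phi(h)$. For small $h$ and large $\lambda$, the order is $\lambda^{-1/2}$ for the above kernels and $\lambda^{-1/2}(\ln\lambda)^{3/4}$ for kernels with a jump. When $h\to0$, uniform consistency holds if and only if $n\phi(h)/(\ln n)^{3/2}\to\infty$. A second example shows that, for the uniform kernel, the customary small ball and entropy assumptions do not imply uniform consistency.

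*AMS subject classifications:* 62G08, 62G20, 62G35

*Keywords:* Functional data, Kernel smoothers, Matching theorems, Robust estimation, Uniform convergence

## 1. Introduction

Kernel smoothers are a standard tool for relating a scalar response to a random curve; see Ferraty and Vieu [9]. They are also the first step of several semiparametric procedures. In the semi-functional partial linear model, Boente and Vahnovan [2] apply local M-smoothers to the response and to each linear covariate, and then fit a robust regression to the residuals. Their asymptotic theory requires these smoothers to converge uniformly over a compact set $\mathcal S$ of curves.

In $\mathbb R^d$ this question is well understood. With bandwidth $h$, the uniform stochastic error has order $\{\ln(1/h)/(nh^d)\}^{1/2}$, and the condition $nh^d/\ln n\to\infty$ makes it vanish; see Härdle et al. [10] and Einmahl and Mason [7]. For functional covariates, let $\phi(h)$ be the order of the probability of a ball of radius $h$, and let $\Psi_{\mathcal S}$ be the Kolmogorov entropy of $\mathcal S$. For an $\eta$-Hölder regression operator, Ferraty et al. [8] state the uniform rate

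$$h^\eta+\theta_n,\qquad \theta_n^2=\frac{\Psi_{\mathcal S}(\ln(n)/n)}{n\phi(h)}.\tag{1}$$

It was extended to robust smoothers in [1] and appears as formula (12) in [2]. Entropy bounds of the same type are given by Kudraszow and Vieu [13] and Bouzebda and Nezzal [4] for nearest neighbour methods. The lower bounds of Mas [17] and Chagny and Roche [5] do not concern the uniform error. To our knowledge, the exact order of the uniform stochastic error has not been found for any infinite-dimensional $\mathcal S$.

This paper makes three contributions. First, for kernels vanishing linearly at the edge and under conditions A3 to A5 below, we replace the scale $\ln(n)/n$ by a width $w$, which is of order $\phi(h)/\phi'(h)$ in regular cases. This width plays the role of the auxiliary function in Mas [17].

Second, and this is the main result, we show that the new bound is attained. We consider Brownian motion with the supremum distance and take as $\mathcal S$ the 1-Lipschitz curves starting at zero. Then $w=h^3$, and uniform consistency requires about $(\ln n)^{3/2}$ observations per ball, rather than $\ln n$. Moreover, a jump in the kernel changes the order of the error, whereas in $\mathbb R^d$ it affects only constants. The extra factor has the exponent $3/4$ of the planar matching theorems of Shor [19] and Leighton and Shor [15]. We use Shor's multiscale construction and Talagrand's ellipsoid theorem [20]. The new step is the passage from Brownian tubes to points in the plane.

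Third, for the uniform kernel we construct a design that satisfies the assumptions in [2] and for which the smoother is not uniformly consistent. Hence (1) needs a further hypothesis when the kernel has a jump.

Section 2 defines the estimators. Section 3 contains the upper bound and the exact rates, and Section 4 the counterexample. The proofs are in the Appendix.

## 2. The robust smoothers

Let $(\mathcal H,d)$ be a semi-metric space with closed balls $B(x,h)$. We observe independent copies $(Y_i,X_i)$, $1\le i\le n$, from the model $Y=g(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has distribution function $G$. Given a kernel $K$, a score $\psi$ and a scale estimator $\widehat s$, the local M-estimator $\widehat g(x)$ solves

$$\sum_{i=1}^n p_i(x)\,\psi\left(\frac{Y_i-\widehat g(x)}{\widehat s}\right)=0,\qquad p_i(x)=\frac{K(d(x,X_i)/h)}{\sum_{l=1}^nK(d(x,X_l)/h)}.\tag{2}$$

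Each of the smoothers $\widehat\phi_j$ in Section 3.2 of [2] has this form. If the denominator in (2) vanishes, we count the error at $x$ as infinite.

Let $\widehat e(x)$ be the solution of (2) with $\epsilon_i$ in place of $Y_i$ and the same $\widehat s$. We assume that $|g(x)-g(x')|\le L\,d(x,x')^\eta$ on $\mathcal H$, with $L>0$ and $0<\eta\le1$. For increasing $\psi$, wherever the estimator is defined,

$$|\widehat g(x)-g(x)-\widehat e(x)|\le Lh^\eta.\tag{3}$$

Thus the counterpart of $\theta_n$ is the uniform stochastic error

$$E_n=\sup_{x\in\mathcal S}|\widehat e(x)|.$$

It is the whole error when $g$ is constant.

## 3. Asymptotic results

Throughout, $\mathcal S\subset\mathcal H$ is compact. We write $\Psi_{\mathcal S}(\delta)$ for the logarithm of the least number of open balls of radius $\delta$, centred in $\mathcal S$, that cover $\mathcal S$. The positive constants $c,C,h_0,\lambda_0$ depend only on $G,\psi,K$ and the constants in the assumptions, and $c,C$ may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$.

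**A1** The errors are nondegenerate and symmetric about 0. The score $\psi$ is odd, bounded and strictly increasing, with a bounded continuous derivative. The statistic $\widehat s$ does not depend on $x$ and takes values in $[s_1,s_2]\subset(0,\infty)$. Moreover, $\mathrm E\psi'(\epsilon/s)>0$ for $s\in[s_1,s_2]$.

**A2** The kernel is Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and satisfies one of the following:

(a) $K(1)=0$ and $K(u)\ge c(1-u)$ on $[0,1]$;

(b) $K(u)\ge c$ on $[0,1]$.

These two cases contain the two classes of kernels in assumption H2 of [2]. No moments of $\epsilon$ are required.

### 3.1. An upper bound for continuous kernels

In the next assumptions, $c_0\ge1$ and $\gamma\in(0,2)$ are fixed, while $w\in(0,h/2]$ and $D\ge1$ may depend on $h$.

**A3** There is a positive nondecreasing function $\phi$ such that $c_0^{-1}\phi(u)\le\Pr\{X\in B(x,u)\}\le c_0\phi(u)$ for $x\in\mathcal S$ and $0<u\le2h$.

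**A4** $\phi(h+w)\le c_0\phi(h-w)$, and $\phi(h-tw)\le c_0e^{-t/c_0}\phi(h)$ for $0\le t<h/w$.

**A5** $\Psi_{\mathcal S}(\delta w)\le c_0D\delta^{-\gamma}$ for $0<\delta\le1$.

**Theorem 3.1.** *Assume A1, A2(a) and A3 to A5. There exist $C$ and $\lambda_0$ such that, if $n\phi(h)\ge\lambda_0D$, then*

$$\Pr\left\{E_n\le C\sqrt{\frac{D}{n\phi(h)}}\right\}\ge1-2e^{-D}.$$

**Remark 3.1.** When $K(1)=0$, assumption H3 of [2] requires $\int_0^h\phi\ge ch\phi(h)$ for small $h$. For nondecreasing $\phi$, this gives $\phi((1-c/2)h)\ge(c/2)\phi(h)$. So $\phi$ is doubling, which excludes exponentially small ball probabilities. In that situation A4 holds with $w=h/2$, and a packing argument gives

$$\Psi_{\mathcal S}(\delta w)\le\ln\{c_0/\phi(\delta w/3)\}\le\ln\{1/\phi(h)\}+C\ln(2/\delta).$$

Hence we may take $D=\ln\{1/\phi(h)\}$, and no separate entropy assumption is needed.

**Remark 3.2.** Theorem 3.1 also covers infinite-dimensional designs. Let $X$ be a centred Gaussian element of a separable Banach space, and let $\mathcal S$ be the unit ball of its Cameron–Martin space. Put $\phi(u)=\Pr(\|X\|\le u)$ and suppose that $-\ln\phi(u)\asymp u^{-a}$ near 0, with $a>0$.

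Anderson's inequality and the Cameron–Martin formula give

$$e^{-1/2}\phi(u)\le\Pr\{X\in B(x,u)\}\le\phi(u),\qquad x\in\mathcal S;$$

see Li and Shao [16]. Since Gaussian measures are log-concave, $-\ln\phi$ is convex. Its slopes therefore have order $u^{-1-a}$ in absolute value, and A4 holds for small $h$ with $w=h^{1+a}$. Finally, Kuelbs and Li [14] show that $\Psi_{\mathcal S}(\delta)\le C\delta^{-\gamma}$ with $\gamma=2a/(2+a)$. So A5 holds with $D=w^{-\gamma}$.

### 3.2. Exact rates for Brownian covariates

We now consider the following design.

**B** The space is $\mathcal H=C[0,1]$ with the supremum norm $\|\cdot\|$, and

$$\mathcal S=\{x:\ x(0)=0,\ |x(t)-x(t')|\le|t-t'|\text{ for all }t,t'\}.$$

The law of $X$ has a density with respect to the Wiener measure that is bounded above and away from zero on $\{\|x\|\le2\}$.

This includes Brownian motion and the Ornstein–Uhlenbeck process with unit diffusion coefficient started at 0. Under B we put

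$$\phi(h)=\exp\left(-\frac{\pi^2}{8h^2}\right),\qquad w=h^3,\qquad D=h^{-3},\qquad \lambda=nh^3\phi(h).$$

For a Brownian motion $W$, the classical series for the law of $\|W\|$ gives

$$\frac{8}{3\pi}\,\phi(u)\le\Pr(\|W\|\le u)\le\frac4\pi\,\phi(u),\qquad u>0.\tag{4}$$

Since $\mathcal S$ lies in the Cameron–Martin unit ball, A3 follows for small $h$. Assumption A4 is a direct computation. Also $\Psi_{\mathcal S}(\delta)\asymp1/\delta$ near 0 by Kolmogorov and Tikhomirov [12], so A5 holds with $\gamma=1$. Define

$$r(\lambda)=\begin{cases}\lambda^{-1/2}&\text{under A2(a)},\\ \lambda^{-1/2}(\ln\lambda)^{3/4}&\text{under A2(b)}.\end{cases}$$

**Theorem 3.2.** *Assume A1, A2 and B. There exist $c,C,h_0,\lambda_0$ such that the following hold for all $n$ and all $h\le h_0$.*

*(a) If $\lambda\ge\lambda_0$, then $\Pr\{E_n\le Cr(\lambda)\}\ge1-C\exp(-h^{-3})$.*

*(b) If $\lambda\ge\lambda_0$, then $\Pr\{E_n\ge cr(\lambda)\}\ge1-Ch^3$.*

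*(c) If $\lambda<\lambda_0$, then $\Pr(E_n\ge c)\ge1-C/\{n\phi(h)\}$.*

*Parts (b) and (c) remain true if the supremum is restricted to the points where the estimator is defined.*

**Corollary 3.1.** *Assume A1, A2 and B, and let $h=h_n\to0$ be deterministic. Then $\sup_{x\in\mathcal S}|\widehat g(x)-g(x)|\xrightarrow{p}0$ if and only if*

$$\frac{n\phi(h_n)}{(\ln n)^{3/2}}\to\infty.$$

**Remark 3.3.** Theorem 3.2 shows that Theorem 3.1 cannot be improved in general. Here $D\asymp\Psi_{\mathcal S}(w)$. It cannot be replaced by either of the quantities suggested by the Euclidean case, namely $\Psi_{\mathcal S}(h)\asymp h^{-1}$ and $\ln\{1/\phi(h)\}\asymp h^{-2}$. For instance, the bandwidth defined by $n\phi(h)=(\ln n)^{5/4}$ satisfies the bandwidth condition H5 of [2], but the resulting estimator is not uniformly consistent.

The reason is as follows. A positive fraction of the curves in $B(0,h+h^3)$ leave $B(0,h)$ through a single sharp peak. A Lipschitz perturbation of the centre can include or exclude such peaks separately on about $h^{-3}$ time intervals.

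**Remark 3.4.** Under B we have $\theta_n^2\asymp1/\{\phi(h)\ln n\}$, and assumption H3 of [2] fails whenever $h\to0$. Even as a formal expression, (1) is no better than $(\ln\ln n)^{-\eta/2}$. In contrast, (3) and Theorem 3.2(a) with $\phi(h)=n^{-1/2}$ give

$$\sup_{x\in\mathcal S}|\widehat g(x)-g(x)|=O\{(\ln n)^{-\eta/2}\}\quad\text{almost completely}.$$

A standard two-point argument, in the spirit of [17], shows that no estimator improves on this order over the Hölder class. Indeed, if $\phi(u)=n^{-2}$, the operators $0$ and $L(u-\|x\|)_+^\eta$ produce the same sample with probability tending to one.

The lower bounds in Theorem 3.2, on the other hand, concern the smoothers (2) and the supremum distance. We do not claim them for other estimators or distances.

## 4. A counterexample for the uniform kernel

Under A2(b), the proof of Theorem 3.2(a) uses more about the design than $\phi$ and $\Psi_{\mathcal S}$. The next result shows that this is unavoidable. Its design has the small ball probabilities and the entropy of the unit square.

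**Proposition 4.1.** *There exist a compact set $\mathcal S\subset C[0,1]$ and a random element $X$ of $\mathcal S$ with the following properties.*

*(a) $\Pr\{X\in B(x,h)\}\asymp h^2$ for $x\in\mathcal S$ and $h\le1$, and $\Psi_{\mathcal S}(\delta)\asymp\ln(1/\delta)$ near 0.*

*(b) Assume A1 and let $K=\mathbf 1_{[0,1]}$. There is $c>0$ such that $\Pr(E_n\ge c)\to1$ for every sequence $h_n\to0$ with $nh_n^2\to\infty$. For normal errors, the same holds for the local median.*

Take $g=0$, normal errors and $h_n=n^{-1/4}$. Then assumptions H1 to H7 of [2] hold, while uniform consistency fails. So Proposition 3.1 and formula (12) of that paper require an additional condition when $K(1)>0$. The difficulty is that $\phi$ describes the probabilities of balls only up to constant factors, so a bound on $\phi'$ gives no control of thin shells.

## Appendix

Write $\phi=\phi(h)$, $k=n\phi$ and $\lambda=k/D$, so that $\sqrt{kD}=D\sqrt\lambda=k/\sqrt\lambda$. We may assume that $\epsilon_i=G^{-1}(U_i)$, where the $U_i$ are uniform on $(0,1)$ and independent of the covariates. For a family of functions $\kappa=(\kappa_x)_{x\in\mathcal S}$, put

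$$\Delta(\kappa)=\sup_{x\in\mathcal S,\ 0\le v\le1}\left|\sum_{i=1}^n\kappa_x(X_i)\mathbf 1\{U_i\le v\}-nv\,\mathrm E\kappa_x(X)\right|.$$

We use the following consequence of Theorem 6.8 in Massart [18]. Let $\mathcal F$ be a countable class with $\mathrm E|f|^j\le j!\sigma^2b^{j-2}/2$ for all $f\in\mathcal F$ and $j\ge2$. Suppose that, for each $\delta\le\sigma$, it is covered by $e^{H(\delta)}$ brackets $[f_1,f_2]$ with $\mathrm E(f_2-f_1)^j\le j!\delta^2b^{j-2}/2$ for all $j\ge2$. Then, with probability at least $1-2e^{-t}$, the centred sums over $n$ independent observations are bounded in absolute value, uniformly over $\mathcal F$, by

$$C\left\{\sqrt n\int_0^\sigma\sqrt{H(\delta)}\,d\delta+(b+\sigma)H(\sigma)+\sigma\sqrt{nt}+bt\right\}.\tag{A.1}$$

**Lemma A.1.** *Assume A3 to A5. Let $K_0$ be Lipschitz on $[0,\infty)$ and zero on $[1,\infty)$, and let $\kappa_x=(h/w)K_0(d(x,\cdot)/h)$. Then, for $t>0$, with probability at least $1-2e^{-t}$,*

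$$\Delta(\kappa)\le C(\sqrt{kD}+D+\sqrt{kt}+t).$$

**Proof.** By continuity in $x$ and right continuity in $v$, it suffices to consider a countable class. We have $|\kappa_x|\le C\{h-d(x,\cdot)\}_+/w$. Hence A3 and A4 give $\mathrm E|\kappa_x|^j\le j!C^j\phi$ for $j\ge1$.

Let $\delta\le1$, $d(x,x')\le\delta w$ and $v'\le v\le v'+\delta^2$. Then

$$|\kappa_x\mathbf 1\{U\le v\}-\kappa_{x'}\mathbf 1\{U\le v'\}|\le C\delta\,\mathbf 1_{B(x',h+w)}+|\kappa_{x'}|\,\mathbf 1\{v'<U\le v'+\delta^2\}.$$

For $j\ge2$, the $j$th moment of the right-hand side is at most $j!C^j\delta^2\phi$. We can thus apply (A.1) with $b=C$, $\sigma=C\sqrt\phi$ and

$$H(\delta\sigma)\le\Psi_{\mathcal S}(\delta w)+\ln(1+\delta^{-2})\le CD\delta^{-\gamma}.$$

The entropy integral converges because $\gamma<2$. □

From now on we use the normalized weights

$$\kappa_x=(h/w)K(d(x,\cdot)/h)\ \text{ under A2(a)},\qquad \kappa_x=K(d(x,\cdot)/h)\ \text{ under A2(b)}.$$

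In both cases $\kappa_x\ge c$ on $B(x,h-w)$, so $n\mathrm E\kappa_x\ge ck$.

**Proof of Theorem 3.1.** Let $\widehat G_x(y)=\sum_ip_i(x)\mathbf 1\{\epsilon_i\le y\}$. We claim that, for either type of kernel, if $\Delta(\kappa)/k$ is below a small constant then

$$\sup_{x,y}|\widehat G_x(y)-G(y)|\le C\Delta(\kappa)/k\qquad\text{and}\qquad E_n\le C\Delta(\kappa)/k.\tag{A.2}$$

The first bound follows from $|\widehat G_x-G|\le2\Delta(\kappa)/\{n\mathrm E\kappa_x-\Delta(\kappa)\}$.

For the second, integration by parts gives, for all $a$ and $s$,

$$\left|\int\psi\left(\frac{y-a}s\right)d(\widehat G_x-G)(y)\right|\le2\|\psi\|_\infty\sup_y|\widehat G_x(y)-G(y)|.$$

The function $a\mapsto\mathrm E\psi((\epsilon-a)/s)$ vanishes at 0. By A1 and compactness, its derivative is at most $-c$ in a fixed neighbourhood of 0, uniformly in $s\in[s_1,s_2]$. So the monotone estimating function changes sign between $\pm C\Delta(\kappa)/k$, which proves (A.2). The theorem follows from Lemma A.1 with $t=D$. □

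In Lemmas A.2 to A.5 we assume B and take $h$ small. The first two lemmas give the upper bound for kernels with a jump.

**Lemma A.2.** *For $x,y\in\mathcal S$ and $0<u\le w$,*

$$\Pr\{X\in B(x,h+u)\setminus B(x,h-u)\}\le C\phi\,u/w,\tag{A.3}$$

$$\Pr\{X\in B(x,h)\setminus B(y,h)\}\le C\phi D\int_0^1\frac{|x(t)-y(t)|}{\sqrt{1-t}}\,dt.\tag{A.4}$$

**Proof.** It suffices to treat $X=W$. The function $F(s)=\ln\Pr\{W\in B(x,s)\}$ is concave. Its increment over $[h-2w,h-w]$ is bounded, by A3 and the formula for $\phi$. Hence $F(h+u)-F(h-u)\le Cu/w$, which gives (A.3).

For (A.4), rescale by setting

$$T=h^{-2},\qquad\tilde x(t)=x(h^2t)/h,\qquad V_t=W(h^2t)/h-\tilde x(t).$$

Thus $V$ is a Brownian motion minus an $h$-Lipschitz function. We say that $V$ survives on an interval if $|V|\le1$ there. Put $\mu=\pi^2/8$ and $m(z)=1-|z|$, so that $\phi=e^{-\mu T}$.

*Step 1: survival from a given point.* For $|z|\le1$ and $\ell>0$ we claim that

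$$\Pr(V\text{ survives on }[s,s+\ell]\mid V_s=z)\le Ce^{-\mu\ell}\min\left\{1,\frac{m(z)}{\sqrt{\ell\wedge1}}\right\}.\tag{A.5}$$

The bound $Ce^{-\mu\ell}$ follows from Anderson's inequality and (4). If $\ell\le1$, survival forces a standard Brownian motion to stay below the line $t\mapsto m(z)+t$ on $[0,\ell]$. With $m=m(z)$, that event has probability

$$\Phi\left(\frac{\ell+m}{\sqrt\ell}\right)-e^{-2m}\,\Phi\left(\frac{\ell-m}{\sqrt\ell}\right)\le\frac{3m}{\sqrt\ell}.$$

For $\ell>1$, combine the two bounds using the Markov property at time $s+1$.

*Step 2: ending near the boundary.* For $0\le t\le T$ and $u>0$ we claim that

$$\Pr\{V\text{ survives on }[0,t],\ m(V_t)\le u\}\le Cu^2e^{-\mu t}.\tag{A.6}$$

By (A.5) we may assume $u\le1/2$ and $t>0$. Let $\ell=t\wedge1$, and condition on $V_{t-\ell}=z'\in[-1,1]$ and $V_t=z\in[1/2,1]$. Negative $z$ is treated in the same way.

Between these times, $V$ is a Brownian bridge from $z'$ to $z$ plus a $2h$-Lipschitz function vanishing at both ends. Survival forces the bridge to stay below the line $s\mapsto1+t-s$. This has probability

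$$1-\exp\{-2(1+\ell-z')(1-z)/\ell\}\le6m(z)/\ell.$$

If $t>1$, the transition density over time $\ell=1$ is bounded, and survival up to time $t-1$ has probability at most $Ce^{-\mu t}$. If $t\le1$, the density of $V_t$ at $z$ is at most $t^{-1/2}e^{-c/t}$, which absorbs the factor $1/\ell$. In both cases, the density of $V_t$ restricted to survival is at most $Cm(z)e^{-\mu t}$. Integration gives (A.6).

*Step 3: approaching the boundary during a short interval.* Let $\rho\le1$, and let $I=[a,b]\subset[0,T]$ have length in $[\rho^2/2,\rho^2]$. Let $O$ be the oscillation of $V$ on $I$ divided by $\rho$. It is independent of the past at time $a$, and $\mathrm E(1+O)^3\le C$.

If $\min_Im(V)\le\rho$, then $m(V_a)$ and $m(V_b)$ are at most $\rho(1+O)$. Apply (A.5) after time $b$, and then (A.6) at time $a$ conditionally on $O$. This yields

$$\begin{aligned}\Pr\{V\text{ survives on }[0,T],\ \min_Im(V)\le\rho\}&\le C\phi\rho^2\min\left\{1,\frac{\rho}{\sqrt{(T-b)\wedge1}}\right\}\\&\le C\phi\rho\int_I\{1+(T-t)^{-1/2}\}\,dt.\end{aligned}\tag{A.7}$$

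The last inequality uses $T-t\le2\max(T-b,\rho^2)$ for $t\in I$.

*Step 4: summation.* Let $\omega=\min(|\tilde x-\tilde y|,1)$, which is $2h$-Lipschitz. For each $\rho\in\{1,1/2,1/4,\dots\}$, partition $[0,T]$ into intervals as in Step 3.

If $W\in B(x,h)\setminus B(y,h)$, then $V$ survives and there is a time $t$ with $\omega(t)>0$ and $m(V_t)\le\omega(t)$. Choose $\rho$ with $\rho/2<\omega(t)\le\rho$. For $h\le1/8$, we have $\omega>\rho/4$ on the whole interval of that partition containing $t$.

Sum (A.7) over all $\rho$ and all intervals on which $\omega>\rho/4$. Since $\sum_{\rho<4\omega}\rho\le8\omega$, the sum is at most

$$C\phi\int_0^T\omega(t)\{1+(T-t)^{-1/2}\}\,dt.$$

Undoing the scaling gives (A.4). □

**Lemma A.3.** *Let $\beta_x=\mathbf 1_{B(x,h)}$. For large $\lambda$, with probability at least $1-Ce^{-D}$,*

$$\Delta(\beta)\le C\sqrt{kD}\,(\ln\lambda)^{3/4}.$$

**Proof.** Put $\bar x(s)=x(1-s^2)$ and $\varrho(x,y)=\|\bar x-\bar y\|_{L^2[0,1]}$. By (A.4), a change of variables and the Cauchy–Schwarz inequality,

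$$n\mathrm E(\beta_x-\beta_y)^2\le CkD\,\varrho(x,y).\tag{A.8}$$

The functions $\bar x$ are 2-Lipschitz and bounded by 1. Their cosine coefficients therefore lie in the ellipsoid $\{\sum_{i\ge1}i^2t_i^2\le4\}$.

Talagrand's ellipsoid theorem [20, Section 4.1] states that the functional $\gamma_{1,2}$ of this ellipsoid is finite. That is, there are partitions into at most $2^{2^j}$ cells, $j\ge0$, such that $\sum_j\{2^j\operatorname{diam}A_j(t)\}^2\le C$ for every $t$, where $A_j(t)$ is the cell containing $t$. Choosing a representative from $\mathcal S$ in each cell that contains one, we obtain maps $\pi_j:\mathcal S\to\mathcal S$ with at most $2^{2^j}$ values and

$$\sup_{x\in\mathcal S}\sum_{j\ge0}\{2^j\varrho(x,\pi_jx)\}^2\le C.\tag{A.9}$$

Let $j_0$ and $j_1$ be the least integers with $2^{j_0}\ge D+\ln\lambda$ and $2^{j_1}\ge D\sqrt\lambda$. Then $1\le j_1-j_0+1\le C\ln\lambda$. Let $\mathcal N\subset\mathcal S$ be a net of radius $u=w/\sqrt\lambda$ for the supremum norm, with $\ln|\mathcal N|\le CD\sqrt\lambda$. Let $\mathcal V$ be the grid in $[0,1]$ with step $1/\lceil\sqrt\lambda\rceil$.

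Denote by $Z_v(x)$ the centred sum in the definition of $\Delta(\beta)$. By (A.8) and Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|Z_v(x)-Z_v(y)|\le C\{\sqrt{kD\varrho(x,y)\,t}+t\}.$$

Apply this with $t=C2^j$ to the pairs $(\pi_jx,\pi_{j-1}x)$, $j_0<j\le j_1$, and with $t=C2^{j_1}$ to the pairs $(x,\pi_{j_1}x)$, $x\in\mathcal N$. Bound $Z_v(\pi_{j_0}x)$ in the same way, using that its variance is at most $Ck$. By a union bound, outside an event of probability $Ce^{-D}$, all $x\in\mathcal N$ and $v\in\mathcal V$ satisfy

$$|Z_v(x)|\le C\left[\sqrt{k2^{j_0}}+2^{j_1}+\sqrt{kD}\sum_{j=j_0}^{j_1}\{2^j\varrho(x,\pi_jx)\}^{1/2}\right].$$

By Hölder's inequality and (A.9), the sum is at most $C(j_1-j_0+1)^{3/4}$. The other two terms are at most $C\sqrt{kD\ln\lambda}$.

It remains to remove the discretization. If $x'\in\mathcal N$ and $\|x-x'\|\le u$, then $\beta_x$ and $\beta_{x'}$ differ only on $B(x',h+u)\setminus B(x',h-u)$. By (A.3), the expected number of observations in this shell is at most $C\sqrt{kD}$. By Bernstein's inequality, all $|\mathcal N|$ shells contain at most $C\sqrt{kD}$ observations, outside an event of probability $e^{-D}$. Finally, monotonicity in $v$ extends the bound from $\mathcal V$ to $[0,1]$ at a cost of $Ck/\sqrt\lambda$. □

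We turn to the lower bounds. They use only the curves in $\mathcal S_0=\{x\in\mathcal S:0\le x\le w\}$. Let $M$ be the maximum of $X$, let $\tau$ be its almost surely unique location, and put $H=M-h$. Let $\mathcal R=[1/4,3/4]\times(0,w]$, and consider the event

$$\mathcal G=\big\{(\tau,H)\in\mathcal R,\quad \min(|t-\tau|,w)\le M-X(t)\le2h-2w\ \text{ for all }t\in[0,1]\big\}.$$

The next lemma shows that a curve in $\mathcal G$ acts exactly as a point of the plane.

**Lemma A.4.** *(a) On $\mathcal G$, we have $\|X-x\|=h+H-x(\tau)$ for every $x\in\mathcal S_0$.*

*(b) For every Borel set $A\subset\mathcal R$ with area $|A|$, we have $\Pr\{\mathcal G,\ (\tau,H)\in A\}\ge c\phi D|A|$.*

**Proof.** (a) Since $x(\tau)-x(t)\le\min(|t-\tau|,w)$, we have $X(t)-x(t)\le M-x(\tau)$, with equality at $t=\tau$. Also,

$$x(t)-X(t)\le w+2h-2w-M\le h-w\le M-x(\tau).$$

(b) It suffices to treat $X=W$. We use two classical facts. By Denisov [6], $\tau$ has the arcsine law and, given $\tau=t$, the processes $(M-W_{t-s})_{s\le t}$ and $(M-W_{t+s})_{s\le1-t}$ are independent Brownian meanders. By Imhof [11], the meander of length $\ell$ has density $\sqrt{\pi\ell/2}/R_\ell$ with respect to the law of the three-dimensional Bessel process $R$ started at 0.

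Define

$$\nu_\ell(J)=\mathrm E\left[R_\ell^{-1}\mathbf 1\{R_\ell\in J,\ \min(s,w)\le R_s\le2h-2w\text{ for }s\le\ell\}\right].$$

The left meander ends at $M$. Hence, for Borel $J\subset(h,h+w]$ and $t\in[1/4,3/4]$,

$$\Pr(\mathcal G,\ \tau\in dt,\ M\in J)=\tfrac12\,\nu_t(J)\,\nu_{1-t}(\mathbb R)\,dt.$$

It is therefore enough to prove that

$$\nu_\ell(J)\ge ch^{-2}|J|\exp\{-\pi^2\ell/(8h^2)\},\qquad J\subset[h/2,3h/2],\quad \ell\in[1/4,3/4].\tag{A.10}$$

Consider the event that $s\le R_s\le3h/2$ for $s\le h^2$ and that $R_{h^2}\ge h/2$. By scaling, its probability is

$$\Pr(hs\le R_s\le3/2\text{ for }s\le1,\ R_1\ge1/2).$$

By time inversion and transience, $\inf_{s\le1}R_s/s>0$ almost surely. So this probability has a positive limit as $h\to0$.

Now apply the Markov property at time $h^2$, from a position $z\in[h/2,3h/2]$. The Bessel law weighted by the reciprocal of its final value is $z^{-1}$ times the law of Brownian motion killed at 0. We require this motion to stay in $(w,2h-2w)$, an interval of length $l=2h-3w$, during the time $\ell-h^2$.

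For small $h$, the first term dominates the sine expansion of the killed transition density. Between points of $[h/2,3h/2]$, that density is therefore at least $ch^{-1}\exp\{-\pi^2\ell/(2l^2)\}$. Since $\pi^2/(2l^2)=\pi^2/(8h^2)+O(1)$, we obtain (A.10). □

**Lemma A.5.** *Assume also A1 and A2. Fix $s\in[s_1,s_2]$, let $\xi_i=\psi(\epsilon_i/s)$, and put*

$$a_n=\mathrm E\sup_{x\in\mathcal S_0}\left|\sum_{i=1}^n\kappa_x(X_i)\xi_i\right|.$$

*If $\lambda_0$ is large enough, then $a_n\ge ck\,r(\lambda)$ for $\lambda\ge\lambda_0$, and $a_n\ge ck$ for $\lambda<\lambda_0$. The constants do not depend on $s$.*

**Proof.** The marks $\xi_i$ are symmetric and bounded, with $\mathrm E\xi_i^2\ge c$. For fixed $h$, the sequence $a_n$ is subadditive, and it is nondecreasing by Jensen's inequality. The case $\lambda<\lambda_0$ thus follows from the other one, because $a_n\ge a_{mn}/m$ with $m=\lceil\lambda_0/\lambda\rceil$. From now on $\lambda$ is large.

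*Reduction to the plane.* If $N$ is Poisson with mean $n$, then $\mathrm Ea_N\le\mathrm E\lceil N/n\rceil\,a_n\le2a_n$. So we may use a sample of Poisson size.

By Lemma A.4(b), we can thin this sample, independently of the marks, so that the retained curves lie in $\mathcal G$ and their points $(\tau_i,H_i)$ form a Poisson process on $\mathcal R$ with constant intensity $\Lambda=ckD$. Note that $\Lambda w^2=c\lambda$. By Jensen's inequality, discarding the other curves does not increase the expected supremum.

Let $\Sigma$ be a weighted sum of the marks in a fixed region with expected count $q\ge1$. Suppose that the weights depend only on position, are bounded, and are at least $c$ on a fixed fraction of the region. Then $\Sigma$ is symmetric, $\mathrm E\Sigma^2\ge cq$ and $\mathrm E\Sigma^4\le Cq^2$. Hence, by Hölder's inequality,

$$\mathrm E\Sigma_+\ge c\sqrt q.\tag{A.11}$$

Place $\lfloor1/(2w)\rfloor$ adjacent intervals of length $w$ in $[1/4,3/4]$, and call them the intervals of level 0.

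*Kernels of type (a).* On each interval $I$ of level 0, take $x$ equal either to 0 or to the tent $\operatorname{dist}(\cdot,I^c)$. Put $x=0$ elsewhere. All these curves belong to $\mathcal S_0$.

By Lemma A.4(a), a retained curve has weight $h^{-2}K(1+\{H_i-x(\tau_i)\}/h)$. For $\tau_i\in I$, this weight is zero under the first choice. Under the second it is bounded, and it is at least $c$ when $\tau_i$ is in the middle half of $I$ and $H_i\le w/8$. Choose the tent exactly when the resulting sum over $I$ is positive. Then (A.11) gives $a_n\ge cw^{-1}\sqrt\lambda=ck\,r(\lambda)$.

*The uniform kernel.* By Lemma A.4(a), a retained curve belongs to $B(x,h)$ exactly when $H_i\le x(\tau_i)$. We use a version of the construction of Shor [19]. Put

$$J=\lfloor(\ln\lambda)/10\rfloor,\qquad \alpha=1/(4\sqrt J),\qquad \ell_j=8^{-j}w.$$

The intervals of level $j$, of length $\ell_j$, are obtained by dividing each interval of the previous level into eight equal parts.

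Start with $f_0(t)=\min(t,w/2)$. Suppose that $j<J$ and that $f_j$ is affine on each interval of level $j$. Call such an interval $I$ active if $|f_j'|\le1/2$ on it. For active $I$, define the test region

$$T_I=\{(t,y):\ t\text{ is in the middle half of }I,\ |y-f_j(t)|<\alpha\ell_j/8\}.$$

Let $\Sigma_I$ be the sum of the marks in $T_I$. Let $\sigma_I$ be its sign, decided by a fair coin if $\Sigma_I=0$. Set

$$f_{j+1}=f_j+\alpha\sum_{I\text{ active}}\sigma_I\operatorname{dist}(\cdot,I^c).$$

On $[1/4,3/4]$ all slopes are at most $1/2+\alpha$ in absolute value. The curves and test regions there stay within $w/7$ of the height $w/2$. Hence $f_J\in\mathcal S_0$ and $T_I\subset\mathcal R$.

On the middle half of an active interval $I$ of level $j$, we have $\sigma_I(f_{j+1}-f_j)\ge\alpha\ell_j/4$. All later curves and test regions lie within vertical distance $\sum_{l>j}\alpha\ell_l/2=\alpha\ell_j/14$ of $f_{j+1}$. Since $1/4-1/14>1/8$, the test regions are pairwise disjoint. For the same reason, $T_I$ lies entirely below the graph of $f_J$ if $\sigma_I=1$, and entirely above it otherwise.

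Each level thus examines a previously unexamined part of the Poisson process, chosen among finitely many possibilities. In particular, each sign is fair given the earlier levels. The points that are never examined have centred marks, conditionally on $f_J$. It follows that

$$\mathrm E\sum_i\xi_i\mathbf 1\{H_i\le f_J(\tau_i)\}=\mathrm E\sum_{j<J}\ \sum_{I\text{ active of level }j}(\Sigma_I)_+.\tag{A.12}$$

On a fixed interval of level $j$, the slopes of $f_0,\dots,f_j$ form a martingale started at 0, with increments bounded by $\alpha$. By Chebyshev's inequality, the interval is active with probability at least $1-4J\alpha^2=3/4$.

There are at least $1/(4\ell_j)$ intervals of level $j$. The expected count in a test region is $\Lambda\alpha\ell_j^2/8\ge c\lambda\alpha64^{-J}$, which exceeds 1 for large $\lambda$. By (A.11), each level contributes at least $c\sqrt{\Lambda\alpha}$ to (A.12). Therefore

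$$a_n\ge cJ\sqrt{\Lambda\alpha}\ge c\sqrt{kD}\,(\ln\lambda)^{3/4}.$$

*Other kernels of type (b).* Write

$$\kappa_x=K(1)\beta_x+h^2\kappa^0_x,\tag{A.13}$$

where $\kappa^0$ is the family in Lemma A.1 for $K_0=K-K(1)\mathbf 1_{[0,1]}$. With $\psi_s=\psi(\cdot/s)$, we have

$$\psi_s(\epsilon)=\|\psi\|_\infty-\int\mathbf 1\{\epsilon\le y\}\,\psi_s'(y)\,dy.\tag{A.14}$$

Since $\mathrm E\xi_i=0$, this gives $|\sum_i\kappa_x^0(X_i)\xi_i|\le3\|\psi\|_\infty\Delta(\kappa^0)$. Integrating the tail bound in Lemma A.1 gives $\mathrm E\Delta(\kappa^0)\le C\sqrt{kD}$. For small $h$, the second term in (A.13) is therefore absorbed by the lower bound for the uniform kernel. □

**Proof of Theorem 3.2.** Under A2(a), part (a) is a case of Theorem 3.1. Under A2(b), it follows from (A.13), Lemmas A.1 and A.3, and (A.2).

For (b) and (c), put $r=r(\lambda)$ if $\lambda\ge\lambda_0$, and $r=1$ otherwise. On $\mathcal S_0$ the weights have the envelope

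$$\bar\kappa(X)=C\left[(h-\|X\|)_+/w+\mathbf 1\{\|X\|\le h+w\}\right].$$

By A3 and A4, $\mathrm E\bar\kappa+\mathrm E\bar\kappa^2\le C\phi$.

Fix $s$, and let $Z$ be the supremum in Lemma A.5. Deleting the $i$th observation changes $Z$ by at most $\|\psi\|_\infty\bar\kappa(X_i)$. The Efron–Stein inequality [3, Section 3.1] then gives $\operatorname{var}Z\le Ck$. By Chebyshev's inequality, outside an event of probability $C/(kr^2)$, we have $Z\ge ckr$ and $\sum_i\bar\kappa(X_i)\le Ck$. In that case

$$\Xi(s):=\sup_x\left|\sum_ip_i(x)\psi_s(\epsilon_i)\right|\ge cr,\tag{A.15}$$

where the supremum is over those $x\in\mathcal S_0$ at which the weights are defined.

We next replace $s$ by $\widehat s$. By (A.14),

$$|\Xi(s)-\Xi(s')|\le\|\psi_s'-\psi_{s'}'\|_{L^1}\,\sup_{x,y}|\widehat G_x(y)-G(y)|.$$

The last supremum is at most $Cr$. This is trivial if $\lambda<\lambda_0$. Otherwise it holds outside an event of probability $Ce^{-D}$, by the proof of (a).

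The map $s\mapsto\psi_s'$ is uniformly continuous from $[s_1,s_2]$ to $L^1$. Hence it suffices to apply (A.15) on a fixed finite grid of scales to obtain $\Xi(\widehat s)\ge cr$, with a smaller $c$.

Finally, the equation defining $\widehat e(x)$ gives

$$\left|\sum_ip_i(x)\psi(\epsilon_i/\widehat s)\right|\le\|\psi'\|_\infty|\widehat e(x)|/s_1.$$

This proves (c). It also proves (b), since $kr^2\ge D=h^{-3}$ in that case. □

**Proof of Corollary 3.1.** If $\lambda\to\infty$, consistency follows from (3) and Theorem 3.2(a).

Otherwise, pass to a subsequence on which $\lambda$ is bounded and $k$ either tends to infinity or is bounded. In the first case, (3) and parts (b) and (c) of Theorem 3.2 rule out consistency. In the second, $B(0,h)$ contains no observation with probability bounded away from zero.

It remains to see that $\lambda=kh^3\to\infty$ if and only if $k/(\ln n)^{3/2}\to\infty$. Either condition forces $\phi\ge1/n$ eventually, and then $h^{-2}\le C\ln n$. If $\phi\ge n^{-1/2}$, both quantities are at least $c\sqrt n/(\ln n)^{3/2}$. If $1/n\le\phi<n^{-1/2}$, then $h^{-2}\asymp\ln n$, and they have the same order. □

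**Proof of Proposition 4.1.** On $\mathcal C=\{0,1\}^{\mathbb N}$, let $\rho(x,y)=2^{-m}$, where $m\ge1$ is the first index at which $x$ and $y$ differ. This is an ultrametric bounded by $1/2$.

For $m\ge2$, let $A_m$ and $B_m$ be the cylinders with prefixes $0^{m-2}10$ and $0^{m-2}11$. Enumerate all cylinders as $C_1,C_2,\dots$, and put

$$\Gamma_m=\{(x,y)\in A_m\times B_m:\ y\notin C_l\text{ whenever }x_{m+l}=1\}.$$

This is the usual universal closed set: it is closed, and every closed subset of $B_m$ is one of its sections $\Gamma_m(x)=\{y:(x,y)\in\Gamma_m\}$.

Let $e(x,y)$ be the distance, in the maximum metric on $\mathcal C^2$, from $(x,y)$ to the union of all the $\Gamma_m$ and their transposes. Then $e$ is symmetric, bounded by $1/2$, and 1-Lipschitz in each variable. On the open set $A_m\times B_m$ it vanishes exactly on $\Gamma_m$.

On $\mathcal S=\mathcal C\times[1,4]$ define

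$$d((x,a),(y,b))=\max\big[\,|a-b|,\ \rho(x,y)\{\max(a,b)+e(x,y)\}\big].$$

To check the triangle inequality, take $P=(x,a)$, $Q=(y,b)$ and $P'=(x',a')$. By ultrametricity and symmetry, we may assume $\rho(x,y)\le\rho(x',y)$. The second entry in $d(P,Q)$ is then at most

$$d(P',Q)+\rho(x',y)\{|a-a'|+\rho(x,x')\}\le d(P',Q)+d(P,P').$$

The first entry satisfies the same bound, so $d$ is a metric.

This metric lies between $\max(\rho,|a-b|)$ and five times that quantity. Thus $\mathcal S$ is compact, and (a) holds when $X$ has the product of the uniform laws. By the Banach–Mazur theorem, $\mathcal S$ embeds isometrically in $C[0,1]$.

For (b), given $h\le1$, choose $m\ge2$ such that $a=2^mh\in(2,4]$. For $x\in A_m$, the definition of $d$ gives

$$B((x,a),h)=F_1\cup\big(\Gamma_m(x)\times[a-h,a]\big),\qquad F_1=A_m\times\big([a-h,a+h]\cap[1,4]\big).$$

Indeed, suppose that $|a-b|\le h$. For $y\in A_m$, the second entry is at most $2^{-m-1}(a+h+1/2)\le h$. For $y\in B_m$, it is at most $h$ exactly when $b\le a$ and $e(x,y)=0$. For all other $y$, it is at least $2h$.

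Let $F_2=B_m\times[a-h,a]$. Both $F_1$ and $F_2$ have probability of order $h^2$. The first coordinates of the $X_i$ are almost surely distinct. So we can choose $x\in A_m$ such that the ball contains all the observations in $F_1$, and exactly those in $F_2$ with $\epsilon_i>0$.

Let $G^+$ be the conditional distribution of $\epsilon$ given $\epsilon>0$. Since $nh^2\to\infty$, the Glivenko–Cantelli theorem shows that

$$\sup_y\left|\widehat G_{(x,a)}(y)-\{(1-q_n)G(y)+q_nG^+(y)\}\right|\xrightarrow{p}0,$$

for a deterministic sequence $q_n\in[c,1]$. The integral of $\psi_s$ under this mixture is $q_n\int\psi_s\,dG^+\ge c$, uniformly in $s\in[s_1,s_2]$. The last display in the proof of Theorem 3.2 now gives $\Pr(E_n\ge c)\to1$.

For normal errors, the mixture has a bounded density and gives mass $(1-q_n)/2$ to $(-\infty,0]$. Hence the local median is also bounded away from zero with probability tending to one. □
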